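\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\title{Recovering Weighted Tangent Geometry from One Uncalibrated Score Shell}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}

\maketitle

\begin{abstract}
Around a singular point, a data distribution is modeled to first order by a
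cone, which has a center, a homogeneity degree, and an angular measure.  Zhao
and Ni proved that the tangential part of the Gaussian score on one sphere
determines the normalized angular measure, provided that the noise level and
degree are known and the sphere is centered at the vertex.  They obtain the
center and degree from further queries in a solid window, under a rank
condition.  We show that none of this side information is needed for cones
whose support has zero volume.  In every dimension $D\geq2$, the tangential
score on an open patch of one sphere, of any position and radius, determines
the noise level, the degree, the normalized angular measure, and the center up
to translations that preserve the cone.  The angular measure need not be atomic
or regular.  The same conclusion holds for pointed solid corners, and for
finitely many rays the joint inverse is H\"older stable on compact classes.  A
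support condition is necessary: among unrestricted cones, a centered shell
cannot separate any cone from a suitable cone of each higher degree, and an
off-center shell can confuse two centers.  The proof continues the shell to a
complex quadric, blows up the angular measures at the edge of their support,
and shows that an associated potential vanishes in empty directions.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Diffusion models learn the score $\nabla\log(\mu*\varphi_\sigma)$ of a data
measure $\mu$ blurred by a Gaussian of variance $\sigma^2$ \cite{song}.  At
small noise this field carries the dimension of a smooth support
\cite{stanczuk}.  Near a corner or a junction it is governed by the tangent
cone \cite{brosse,zhaoni}.

Zhao and Ni \cite{zhaoni} invert the conic model in two stages, at a known
noise level.  Their Theorem~1 computes the center and the homogeneity degree
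from averages of the full score over a solid window, when a test matrix has
full rank.  Their Theorem~2, one-shell injectivity, then recovers the angular
measure from the tangential score on a sphere placed exactly around that
center.  The second stage diagonalizes a rotation-invariant kernel that depends
on the degree, so it cannot begin until the first has succeeded.  This raises a
question:
\begin{quote}
Does the shell alone determine the cone, when it is placed without knowledge of
the center, the degree, or the noise level?
\end{quote}
A shell carries much less than a solid window.  Exact score values on an open
subset of $\R^D$ determine the entire field by analyticity.  Tangential values
on a sphere are only Dirichlet data for an elliptic equation whose coefficients
are among the unknowns.  Different cones can in fact share these data.

We prove that the answer is nevertheless yes for all cones with support of zero
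volume.  This class contains ray junctions, intersections of manifolds, tangent
cones of lower-dimensional manifolds with corners, and cones over closed
fractal null sets.  The results are as follows.
\begin{enumerate}
\item \textbf{One-shell injectivity without calibration.}  A patch of an
arbitrary sphere identifies the noise level and the cone, up to its overall
scale (Theorem~\ref{thm:main}).  There is no rank condition, no bound on the
number of branches, and no requirement that the sphere enclose or lie near the
vertex.  The theorem also covers pointed solid corners, and it contains
\cite[Theorem~2]{zhaoni} as a special case.
\item \textbf{Joint stability for finite rays.}  On compact classes of
junctions with at most $K$ rays, the noise level, center, degree, and angular
moments are H\"older functions of the shell data
(Proposition~\ref{prop:holder}).
\item \textbf{Necessity of a support condition.}  For unrestricted cones, the
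degree, the center, and the noise level each fail to be identifiable
(Proposition~\ref{prop:collisions}).
\end{enumerate}
Section~\ref{sec:mechanism} states the two rigidity results that replace
harmonic diagonalization.  Complete proofs are in the appendices.

\section{One-shell tangent geometry without calibration}
\label{sec:shell}

Let $D\geq2$.  A \emph{cone} with center $b\in\R^D$, degree $d>0$, and angular
measure $\Lambda$ is the measure $\mu$ defined by
\begin{equation}
 \int f\dd\mu=\int_{\Sph^{D-1}}\int_0^\infty
 f(b+r\theta)\,r^{d-1}\dd r\dd\Lambda(\theta),
 \label{eq:cone}
\end{equation}
where $\Lambda$ is finite, positive, and nonzero.  This is the tangent model of
\cite{zhaoni}.  We call $E=\supp\Lambda$ the \emph{angular support}.  A
\emph{shell} is any Euclidean sphere $S\subset\R^D$ of positive radius.  The
observation is the tangential score
\begin{equation}
 g_{\mu,\sigma}(x)=P_{T_xS}\nabla\log(\mu*\varphi_\sigma)(x),\qquad x\in S,
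\end{equation}
where $P_{T_xS}$ is the orthogonal projection onto the tangent space of $S$.

\subsection{Joint recovery of noise, center, degree, and angular measure}

\paragraph{Idea.}
Moving the center twists the phase of the complexified shell data.  A positive
angular measure cannot absorb this twist where its support borders an empty
region, unless the move is tangent to that border.  Two competing cones must
therefore lie in one common cone, and a potential argument shows that they
cannot differ there if it has zero volume.

\begin{theorem}[Uncalibrated one-shell injectivity]
\label{thm:main}
For $j=1,2$, let $\mu_j$ be a cone with parameters $(b_j,d_j,\Lambda_j)$ and
angular support $E_j$, and let $\sigma_j>0$.  Suppose that
$g_{\mu_1,\sigma_1}=g_{\mu_2,\sigma_2}$ on a nonempty relatively open subset of
some shell.  Assume one of the following:
\begin{enumerate}
\item[(a)] $E_1$ and $E_2$ have surface measure zero;
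\item[(b)] $E_1\cup E_2\neq\Sph^{D-1}$, the set $E_1\cap E_2$ contains no pair
of antipodal points, and $d_1,d_2<D+6$;
\item[(c)] $(\sigma_1,b_1,d_1)=(\sigma_2,b_2,d_2)$.
\end{enumerate}
Then $\sigma_1=\sigma_2$, and $\mu_1$ and $\mu_2$ are proportional.  In
particular $d_1=d_2$, the normalized angular measures are equal, and $\mu_1$ is
invariant under translation by every real multiple of $b_1-b_2$.
\end{theorem}

Part~(a) is the main result.  The remaining ambiguity in the center cannot be
removed, because a translation that preserves the measure preserves its score.

Part~(b) adds full-dimensional corners.  Call a cone \emph{pointed} if its
angular support lies in an open hemisphere.  Two such supports do not cover the
sphere, since the equator of the first hemisphere contains an antipodal pair.
Nor do one such support and a null set.  Hence a single shell is injective on
the class of all cones of degree at most $D$ that are pointed or have null
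support.

Part~(c) is elementary.  For a shell centered at the vertex it is
\cite[Theorem~2]{zhaoni}, and a maximum principle extends it to every shell.

Recovery of $\sigma$ is useful even when the nominal noise level is known.  If
the data are a cone blurred by isotropic Gaussian noise of unknown width
$\varsigma$, their score is that of the cone at level
$(\sigma^2+\varsigma^2)^{1/2}$.  The shell therefore determines $\varsigma$ as
well.  Appendix~\ref{app:main} proves the theorem.

\subsection{Stability for finitely many rays}

Call a cone a \emph{uniform line} if $d=1$ and $\Lambda$ consists of two equal
antipodal atoms.  These are the only finite-ray cones with a translation
symmetry.

\paragraph{Idea.}
With at most $K$ rays, the shell data depend analytically on finitely many
parameters.  Identifiability then implies a power-law bound.

\begin{proposition}[Joint H\"older stability]
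\label{prop:holder}
Fix $K\geq1$ and a nonempty open patch $\cU$ of a shell.  Let $\mathcal K$ be a
compact set of quadruples $(\sigma,b,d,\Lambda)$ with $\sigma,d>0$, where
$\Lambda$ ranges over probability measures with at most $K$ atoms, in the weak
topology.  Suppose $\mathcal K$ contains no uniform line.  Then there are
$C,\alpha>0$ such that any two members of $\mathcal K$, with tangential scores
$g$ and $g'$, satisfy
\begin{equation}
 |\sigma-\sigma'|+\|b-b'\|+|d-d'|
 +\max_{|k|\leq2K-1}\Big|\int\theta^k\dd(\Lambda-\Lambda')\Big|
 \leq C\|g-g'\|_{L^2(\cU)}^{\alpha},
 \label{eq:holder}
\end{equation}
where $k$ ranges over multi-indices.
\end{proposition}

These moments are the input from which spherical Prony methods compute the
count, directions, and weights \cite{kunis,zhaoni}.  Rays may collide and
weights may vanish within $\mathcal K$.  If a member of $\mathcal K$ is
observed with $L^2(\cU)$ error $\eps$, a least-squares fit over $\mathcal K$
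has error at most $C(2\eps)^\alpha$ in the sense of \eqref{eq:holder}.  The
proof is in Appendix~\ref{app:rest}.

\section{Shell collisions for unrestricted cones}
\label{sec:collisions}

\begin{proposition}[Why a support condition is necessary]
\label{prop:collisions}
Let $S$ be the sphere of radius $R$ about the origin.
\begin{enumerate}
\item[(i)] For every cone $(0,d,\Lambda)$ and every $d'>d$, some cone
$(0,d',\Lambda')$ has the same tangential score on $S$ at $\sigma=1$.
\item[(ii)] Let $0<\|b\|^2\neq R^2+D$ and $b'=(R^2+D)b/\|b\|^2$.  The cones
$\|x-b\|^2\dd x$ and $\|x-b'\|^2\dd x$, both of degree $D+2$, are not
proportional but have the same tangential score on $S$ at $\sigma=1$.
\item[(iii)] A rotation-invariant cone centered at the origin has zero
tangential score on $S$ for every $\sigma$.
\end{enumerate}
\end{proposition}

Part~(i) applies even to a single ray.  Thus hypothesis~(a) of
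Theorem~\ref{thm:main} cannot be imposed on only one of the two cones, and the
condition $E_1\cup E_2\neq\Sph^{D-1}$ cannot be deleted from~(b).  For
unrestricted cones, a separate calibration stage such as that of \cite{zhaoni}
supplies information that the shell lacks.  Appendix~\ref{app:rest} gives the
constructions.

\section{From shell data to rigidity of the support}
\label{sec:mechanism}

Throughout, the dot product on $\C^D$ is bilinear, and $c,C$ denote positive
constants that may change from line to line.

\subsection{The complex shell}

In the setting of Theorem~\ref{thm:main}, put the origin at the center of $S$.
Relabel and rescale so that $\sigma_1=1\leq\sigma_2$, and let $R$ be the radius
of $S$.  The entire functions
\begin{equation}
 L_j(y)=\int e^{(y\cdot x-\|x\|^2/2)/\sigma_j^2}\dd\mu_j(x)
 \quad\text{satisfy}\quad
 |L_j(y)|\leq C(1+\|\re y\|)^{d_j}e^{\|\re y\|^2/(2\sigma_j^2)}.
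 \label{eq:growth}
\end{equation}
On $S$, the function $L_j$ is a positive constant times
$\mu_j*\varphi_{\sigma_j}$.  The tangential scores are real analytic, so they
agree on all of the connected set $S$.  As in \cite{zhaoni}, it follows that
$L_1/L_2$ is constant on $S$.  We rescale $\Lambda_2$ to make this constant one.

Every $y\in\C^D$ with $y\cdot y=R^2$ has the form
$R(\omega\cos\zeta+n\sin\zeta)$, with $\omega,n$ real and orthonormal and
$\zeta\in\C$.  The identity theorem in $\zeta$ gives
\begin{equation}
 \boxed{L_1=L_2\quad\text{on}\quad\cQ=\{y\in\C^D:y\cdot y=R^2\}.}
 \label{eq:quadric}
\end{equation}
When $\sigma_j=1$, integration along rays gives
\begin{equation}
 L_j(y)=e^{y\cdot b_j-\|b_j\|^2/2}
 \int K_{d_j}\big((y-b_j)\cdot\theta\big)\dd\Lambda_j(\theta),
 \qquad K_d(z)=\int_0^\infty r^{d-1}e^{-r^2/2+rz}\dd r.
 \label{eq:rays}
\end{equation}

\subsection{Rigidity at the edge of the support}

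A \emph{contact} of a closed set $E\subset\Sph^{D-1}$ is a pair
$(\theta_0,\nu_0)$ such that $\theta_0\in E$ lies on the boundary of an open
spherical cap disjoint from $E$, and $\nu_0\perp\theta_0$ is the outer unit
normal of that cap.  A point of $E$ nearest to a given point outside $E$ is a
contact point.  Hence contacts exist when $\emptyset\neq E\neq\Sph^{D-1}$, and
contact points are dense in $\partial E$.

\paragraph{Idea.}
Far out on $\cQ$, the data are oscillatory integrals of the angular measures.
Near a contact the support is one-sided, so the frequency can be rotated in the
complex plane until these integrals become Laplace transforms.  Positivity then
fixes their phases, and the phases reveal the normal components of the centers.

\begin{proposition}[Contact rigidity]
\label{prop:contact}
Let $L_1,L_2$ be given by \eqref{eq:rays} for finite positive measures
$\Lambda_1,\Lambda_2$, one of which may be zero.  Suppose
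\begin{equation}
 |L_1(y)-L_2(y)|\leq Ce^{(1/2-c)\|\re y\|^2},\qquad y\in\cQ.
 \label{eq:small}
\end{equation}
Then every contact $(\theta_0,\nu_0)$ of $E=E_1\cup E_2$ satisfies
\begin{equation}
 \theta_0\in E_1\cap E_2,\qquad (b_1-b_2)\cdot\nu_0=0.
\end{equation}
If a contact exists and $b_1=b_2$, then also $d_1-d_2\in8\mathbb Z$.
\end{proposition}

The measures may vanish to infinite order at $\theta_0$, and $E$ may be any
closed set.  Appendix~\ref{app:contact} handles this by selecting the blow-up
point and the frequency together.

\subsection{Vanishing in empty directions}

Let $G$ be the positive integrable fundamental solution of $R^2-\Delta$ on
$\R^D$.  For $\sigma_1=\sigma_2=1$, define
\begin{equation}
 H_j=G*\big(e^{-\|x\|^2/2}\mu_j\big),\qquad H=H_1-H_2.
 \label{eq:potential}
\end{equation}
The potential $H$ is integrable, and it is real analytic off
$\supp\mu_1\cup\supp\mu_2$.

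\paragraph{Idea.}
Identity \eqref{eq:quadric} gives $H$ Gaussian decay.  Along a direction that
carries no mass, homogeneity extends $H$ to a complex sector that is too wide
for a nonzero bounded function to decay so fast.

\begin{proposition}[Vanishing in a gap]
\label{prop:gap}
Suppose $\sigma_1=\sigma_2=1$ and \eqref{eq:quadric} holds.  For every unit
vector $\omega\notin E_1\cup E_2$, we have $H(b_1+t\omega)=0$ for all
sufficiently large $t$.
\end{proposition}

Appendix~\ref{app:gap} gives the proof.  The two propositions yield
Theorem~\ref{thm:main}(a) as follows.  Contact rigidity equalizes the noise
levels and places both measures in a single null cone.  The potential vanishes
outside that cone, hence almost everywhere, so its source is zero.

\section{Related work}
\label{sec:related}

\textbf{Scores at singular points.}
The closest work is \cite{zhaoni}.  We take from it the conic model, the shell
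observation, the integration of the tangential score, and the
Ornstein--Uhlenbeck equation used in part~(c).  Its sequel \cite{zhaoni2}
recovers curvature and density slopes on supplied rays from two known noise
levels, together with an $O(\sigma^2)$ center error.  Sarkar and Baichoo
\cite{sarkar} prove Lipschitz stability of junction geometry under an unknown
blur, over a bounded parametric class and from a field observed on a solid
window.  Their modulus is sharper than that of Proposition~\ref{prop:holder}.
Our observations lie on a hypersurface, and Theorem~\ref{thm:main} is
nonparametric.  Brosse and Dalalyan \cite{brosse} derive the forward expansion
near boundaries and corners.

\textbf{Inverse source problems.}
Identity \eqref{eq:quadric} resembles the condition that a source does not
radiate.  For compactly supported Helmholtz sources, Rellich's lemma
\cite{rellich} then makes the field vanish near infinity, and conical points of
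the support lead to uniqueness results \cite{blasten,ikehata}.
Proposition~\ref{prop:gap} takes the place of Rellich's lemma for our sources,
which have unbounded support and may be singular measures.

\textbf{Analytic tools.}
Propagating exponential decay by a maximum principle, using one-sided support,
is the mechanism of Kashiwara's watermelon theorem; see \cite{dksu} for its use
in an inverse problem.  Step~3 of Lemma~\ref{lem:laplace} follows that idea.
The passage from orthogonality at contacts to translation invariance is Bony's
argument \cite{bony}.  Our blow-up is a weighted variant of the tangent-measure
construction \cite{preiss}.

\section{Limitations and conclusion}
\label{sec:limitations}

The results concern exact cones under isotropic Gaussian smoothing.
Theorem~\ref{thm:main} is a uniqueness statement proved by analytic
continuation; it provides no algorithm, and we report no experiments.  The
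exponent in Proposition~\ref{prop:holder} is not explicit, and a small or
distant patch may be very poorly conditioned.  We do not know whether the
antipodal condition and the degree bound in part~(b) can be removed.

For cones of zero volume, and for pointed corners, calibration is not needed
for identifiability: one arbitrarily placed shell determines the noise level
and the whole weighted tangent geometry.

\begin{thebibliography}{99}

\bibitem{bm} E.~Bierstone and P.~D. Milman.  Semianalytic and subanalytic sets.
\emph{Publ. Math. IH\'ES}, 67:5--42, 1988.

\bibitem{blasten} E.~Bl{\aa}sten and V.~Pohjola.  Cones with convoluted
geometry that always scatter or radiate.  arXiv:2110.06044, 2021.

\bibitem{bony} J.-M. Bony.  Principe du maximum, in\'egalit\'e de Harnack et
unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques
d\'eg\'en\'er\'es.  \emph{Ann. Inst. Fourier}, 19:277--304, 1969.

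\bibitem{brosse} N.~Brosse and A.~S. Dalalyan.  Boundary-layer asymptotics for
Gaussian-smoothed singular measures.  arXiv:2607.04514, 2026.

\bibitem{dksu} D.~Dos Santos Ferreira, C.~E. Kenig, J.~Sj\"ostrand, and
G.~Uhlmann.  On the linearized local Calder\'on problem.  arXiv:0905.0530,
2009.

\bibitem{ikehata} M.~Ikehata.  Reconstruction of a source domain from the
Cauchy data: II. Three dimensional case.  arXiv:2107.05232, 2021.

\bibitem{kunis} S.~Kunis, H.~M. M\"oller, and U.~von der Ohe.  Prony's method
on the sphere.  \emph{SMAI J. Comput. Math.}, S5:87--97, 2019.

\bibitem{preiss} D.~Preiss.  Geometry of measures in $\R^n$: distribution,
rectifiability, and densities.  \emph{Ann. of Math.}, 125:537--643, 1987.

\bibitem{rellich} F.~Rellich.  \"Uber das asymptotische Verhalten der
L\"osungen von $\Delta u+\lambda u=0$ in unendlichen Gebieten.
\emph{Jahresber. Deutsch. Math.-Verein.}, 53:57--65, 1943.

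\bibitem{sarkar} S.~Sarkar and S.~Baichoo.  Junction geometry survives an
unidentifiable blur.  arXiv:2610.23912, 2026.

\bibitem{song} Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon,
and B.~Poole.  Score-based generative modeling through stochastic differential
equations.  In \emph{ICLR}, 2021.

\bibitem{stanczuk} J.~Stanczuk, G.~Batzolis, T.~Deveney, and C.-B.
Sch\"onlieb.  Diffusion models encode the intrinsic dimension of data
manifolds.  In \emph{ICML}, 2024.

\bibitem{zhaoni} Z.~Zhao and Q.~Ni.  Recovering weighted tangent geometry from
a single-scale score field.  arXiv:2608.22334, 2026.

\bibitem{zhaoni2} Z.~Zhao and Q.~Ni.  Matched queries for curvature and density
at branching junctions.  arXiv:2609.01319, 2026.

\end{thebibliography}

\clearpage
\appendix

\section{Proof of uncalibrated one-shell injectivity}
\label{app:main}

We deduce Theorem~\ref{thm:main} from Propositions~\ref{prop:contact} and
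\ref{prop:gap}, using the normalization of Section~\ref{sec:mechanism}.

\paragraph{Case (c).}
Here $\sigma_1=\sigma_2=1$; write $b,d$ for the common center and degree.
Integration by parts gives
\begin{equation}
 K_d''(z)-zK_d'(z)=dK_d(z).
 \label{eq:ode}
\end{equation}
Let $V(x)=\int K_d((x-b)\cdot\theta)\dd(\Lambda_1-\Lambda_2)(\theta)$.  Then
$\Delta V-(x-b)\cdot\nabla V=dV$, and $V=0$ on $S$ by \eqref{eq:quadric} and
\eqref{eq:rays}.  Since $d>0$, the function $V$ has no positive maximum and no
negative minimum inside $S$.  It vanishes in the ball, and then everywhere by
analyticity.  Thus $L_1=L_2$ on $\R^D$, and uniqueness of Laplace transforms
gives $\mu_1=\mu_2$.

\medskip
Now assume (a) or (b), so that $E=E_1\cup E_2\neq\Sph^{D-1}$.

\paragraph{The noise levels agree.}
Suppose $\sigma_2>1$.  By \eqref{eq:growth} and \eqref{eq:quadric},
$|L_1(y)|\leq Ce^{(1/2-c)\|\re y\|^2}$ on $\cQ$.  Apply
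Proposition~\ref{prop:contact} to $\Lambda_1$ and the zero measure.  It places
a contact point of $E_1$ in the empty set, a contradiction.  Hence
$\sigma_2=1$, and both propositions apply to $\mu_1,\mu_2$.

\paragraph{Both measures lie in one cone.}
Put $v=b_1-b_2$ and $\cC=\{r\theta:r\geq0,\ \theta\in E\}$.  We claim that
\begin{equation}
 x\in\cC\setminus\R v\quad\Longrightarrow\quad x+\R v\subset\cC.
 \label{eq:invariance}
\end{equation}
Let $x_s=x+sv$ and $f(s)=\dist(x_s,\cC)^2$.  For small $|s|$, any nearest point
$x'\in\cC$ to $x_s$ is nonzero, so $x_s-x'\perp x'$.  If $x_s\neq x'$, the open
ball of radius $\|x_s-x'\|$ about $x_s$ misses $\cC$.  Its radial projection is
a cap that exhibits a contact at $x'/\|x'\|$ with normal parallel to $x_s-x'$.
By Proposition~\ref{prop:contact}, $v\cdot(x_s-x')=0$, and this is trivial when
$x_s=x'$.  Therefore
\[
 f(t)\leq\|x_t-x'\|^2=f(s)+(t-s)^2\|v\|^2.
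\]
Exchanging $s$ and $t$ shows that $f'=0$ near zero.  The same argument applies
near every zero of $f$, so the zero set is open and closed.  This proves
\eqref{eq:invariance}.

Consequently $\cC'=\cC\cup\R v$ is a closed cone invariant under translation by
$v$, and both measures are supported in $b_1+\cC'$.  For a unit vector
$\omega\notin\cC'$, the function $t\mapsto H(b_1+t\omega)$ is real analytic on
$(0,\infty)$.  Proposition~\ref{prop:gap} gives
\begin{equation}
 H=0\quad\text{outside }b_1+\cC'.
 \label{eq:outside}
\end{equation}

\paragraph{Case (a).}
The set $\cC'$ has Lebesgue measure zero.  The integrable function $H$ thus
vanishes almost everywhere, and
$e^{-\|x\|^2/2}(\mu_1-\mu_2)=(R^2-\Delta)H=0$ as distributions.

\paragraph{Case (b).}
If $\cC\subset\R v$, case~(a) applies, so take $x\in\cC\setminus\R v$.  Suppose
$v\neq0$.  By \eqref{eq:invariance}, $tx\pm v\in\cC$ for all $t>0$.  Hence
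$\pm v\in\cC$ and $\cC=\cC'$.  For $x'\notin\cC$ and $t>0$, invariance gives
$tx'\pm v\notin\cC$.  Both points $\pm v/\|v\|$ therefore lie in $\partial E$.
Contact points are dense in $\partial E$, so Proposition~\ref{prop:contact}
gives $\partial E\subset E_1\cap E_2$.  This contradicts (b), and so $b_1=b_2$.

The same proposition now gives $d_1-d_2\in8\mathbb Z$.  Suppose the degrees
differ, say $d_1<d_2$.  Then $d_1\leq d_2-8<D-2$, and in particular $D\geq3$.
We have $G(x)\leq C\|x\|^{2-D}$ everywhere and $G(x)\geq c\|x\|^{2-D}$ near
zero.  Fix a unit vector $\omega\notin E$, so that
$\|t\omega-r\theta\|\geq c(t+r)$ for $\theta\in E$.  The radii $r\leq t$ give
$t^{D-2-d_1}H_1(b_1+t\omega)\geq c$ for small $t$.  On the other hand,
\[
 t^{D-2-d_1}H_2(b_1+t\omega)\leq C\int_0^\infty
 \Big(\frac{t}{t+r}\Big)^{D-2-d_1}r^{d_2-d_1-1}e^{-r^2/4}\dd r
 \longrightarrow0\qquad(t\downarrow0).
\]
This contradicts \eqref{eq:outside}.  Hence $d_1=d_2$, and case~(c) gives
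$\mu_1=\mu_2$.

\paragraph{The parameters.}
Let $\mu_j^0$ be the cone $(0,d_j,\Lambda_j)$.  For continuous compactly
supported $f$, we have
$T^{-d_j}\int f(x/T)\dd\mu_j(x)\to\int f\dd\mu_j^0$ as $T\to\infty$.  So
$\mu_1=\mu_2$ forces $d_1=d_2$ and $\mu_1^0=\mu_2^0$, that is,
$\Lambda_1=\Lambda_2$.  The measure $\mu_1^0$ is then invariant under
translation by $\pm v$, and by homogeneity under every real multiple of $v$.
\qed

\section{Proof of contact rigidity}
\label{app:contact}

\subsection{Coordinates and the ray kernel}

By shrinking the cap, choose $0<\gamma_0<\pi/8$ such that the closed cap of
radius $2\gamma_0$ with outer normal $\nu_0$ at $\theta_0$ meets $E$ only at
$\theta_0$.  Let $\rho(\theta)$ be the geodesic distance from its center, minus
$2\gamma_0$.  Then $\rho>0$ on $E\setminus\{\theta_0\}$, $\rho(\theta_0)=0$,
and $\nabla\rho(\theta_0)=\nu_0$.  All gradients in this appendix are
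spherical.

Let $N$ be the closed cap of radius $\eps\ll\gamma_0$ about $\theta_0$.  Put
$\omega_0=\theta_0\cos\gamma_0-\nu_0\sin\gamma_0$.  A \emph{pole} is a unit
vector $\omega$ within geodesic distance $\eta\leq\eps$ of $\omega_0$.  Given a
pole, write each $\theta\in N$ as
\begin{equation}
 \theta=\omega\cos\gamma+n\sin\gamma,\qquad u=\gamma-\gamma_0,\qquad
 \nu=\nabla u=-\omega\sin\gamma+n\cos\gamma,
\end{equation}
where $\gamma=\dist(\theta,\omega)$ and $n\perp\omega$ is a unit vector.  Then
$|u|\leq2\eps$ on $N$, $u\geq-\eta$ on $E\cap N$, and
\begin{equation}
 e^{-i\gamma_0}(\omega+in)=e^{iu}(\theta+i\nu).
 \label{eq:frame}
\end{equation}

Directly from \eqref{eq:rays},
\begin{equation}
 |K_d(z)|\leq Ce^{t^2/2+t},\qquad t=\max\{\re z,0\}.
 \label{eq:Kbound}
\end{equation}
Define the entire function $\widetilde K_d(z)=K_d(z)+e^{i\pi(d-1)}K_d(-z)$.  It
differs from $K_d$ by a bounded amount on $\re z\geq0$.  Moreover,
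\begin{equation}
 \widetilde K_d(z)=\sqrt{2\pi}\,z^{d-1}e^{z^2/2}(1+o(1))
 \quad\text{as }|z|\to\infty,\text{ uniformly for }
 -\tfrac\pi8\leq\arg z\leq\tfrac\pi2.
 \label{eq:Kasym}
\end{equation}
Indeed, $\widetilde K_d(z)=\int_\R r^{d-1}e^{-r^2/2+rz}\dd r$ with the branch
$0\leq\arg r\leq\pi$.  For $\arg z\geq0$, moving the line of integration to
$z+\R$ gives $e^{z^2/2}\int_\R(z+s)^{d-1}e^{-s^2/2}\dd s$, which proves
\eqref{eq:Kasym}.  For $-\pi/8\leq\arg z\leq0$, the difference
$\widetilde K_d(z)-\overline{\widetilde K_d(\bar z)}$ is bounded, hence
negligible against $z^{d-1}e^{z^2/2}$.

\subsection{A Laplace identity at the contact}

\begin{lemma}[Rotated shell identity]
\label{lem:laplace}
Assume \eqref{eq:small}, fix $p\in\C^D$, and set
\begin{equation}
 \Phi_j(\tau,\theta)=\frac{\tau^2}{2}(e^{2iu}-1)+\tau m_j(\theta),
 \qquad m_j(\theta)=p\cdot n+ie^{iu}\,b_j\cdot\nu.
\end{equation}
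For every sufficiently small $\eps$ there are $\eta,c>0$ such that, as
$\tau\to\infty$ along $\arg\tau=\pi/4$,
\begin{equation}
 \sum_{j=1}^2(-1)^j\tau^{d_j}\int_N e^{\Phi_j(\tau,\theta)}
 \big(A_j(\omega,\theta)+o(1)\big)\dd\Lambda_j(\theta)=O(e^{-c|\tau|^2}).
 \label{eq:laplace}
\end{equation}
The error terms are uniform over poles $\omega$ and over $\theta\in N$.  The
amplitudes $A_j$ are continuous and nowhere zero.  If $b_1=b_2$, then
$A_1(\omega_0,\theta_0)=A_2(\omega_0,\theta_0)$.
\end{lemma}

\begin{proof}
\emph{Step 1: localization for real $\tau$.}
For a unit vector $n'\perp\omega$, the point
\[
 y=\tau e^{-i\gamma_0}(\omega+in')
 +\frac{R^2e^{i\gamma_0}}{4\tau}(\omega-in')
\]
lies on $\cQ$.  For large real $\tau$ we have $\re y=\tau\theta'+O(1/\tau)$,
where $\theta'=\omega\cos\gamma_0+n'\sin\gamma_0$ is a unit vector.  Hence
\eqref{eq:small} gives
\begin{equation}
 e^{-\tau^2/2}\int e^{\tau p\cdot n'}(L_1-L_2)(y)\dd n'=O(e^{-c\tau^2}).
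 \label{eq:average}
\end{equation}
Here $\mathrm{d}n'$ is surface measure on the unit sphere of $\omega^\perp$, or
counting measure if $D=2$.

Insert \eqref{eq:rays}.  We have $\theta\cdot\theta'\leq1-c$ in two regions:
for $\theta\in E\setminus N$, by compactness once $\eta$ is small, and for
$\theta\in N$ with $n\cdot n'\leq\sqrt{1-\eps^2}$, because
$\theta\cdot\theta'=\cos\gamma\cos\gamma_0+(n\cdot n')\sin\gamma\sin\gamma_0$.
By \eqref{eq:Kbound}, these regions contribute $O(e^{-c\tau^2})$.  In the
remaining region, $\theta\in N$ and
\[
 n'=\sqrt{1-k\cdot k}\;n+k,\qquad k\in\cV=\{\omega,n\}^\perp,\qquad
 \|k\|\leq\eps.
\]
If $D=2$, then $\cV=\{0\}$ and every integral in $k$ means evaluation at zero.
The argument of the kernel is
\[
 z_j=(y-b_j)\cdot\theta=\tau w_+-b_j\cdot\theta+\frac{R^2}{4\tau}w_-,\qquad
 w_\pm=e^{\mp i\gamma_0}\big(\cos\gamma\pm i\sqrt{1-k\cdot k}\,\sin\gamma\big).
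\]
These expressions are holomorphic in small complex $k$, and
\begin{equation}
 w_+=e^{iu}+O(\|k\|^2),\qquad w_+w_-=1+O(\|k\|^2),\qquad
 w_+^2=e^{2iu}-a\,k\cdot k+O(\|k\|^4),
 \label{eq:w}
\end{equation}
where $a=ie^{i(u-\gamma_0)}\sin\gamma$.  Since $\re z_j\geq0$, replacing
$K_{d_j}$ by $\widetilde K_{d_j}$ costs $O(e^{-c\tau^2})$.

Put $\psi=7\pi/16-\gamma_0/2$.  In polar coordinates on $\cV$, use Cauchy's
theorem to replace the radial segment $[0,\eps]$ by $[0,\eps e^{-i\psi}]$
followed by a circular arc.  On the arc, $\arg(a\,k\cdot k)$ lies in
$[u-3\pi/8,\ u+\pi/2-\gamma_0]$.  So $\re w_+^2\leq1-c\eps^2$ there, and by
\eqref{eq:Kasym} the arc contributes $O(e^{-c\tau^2})$.  Define
\[
 J_j(\tau,\theta)=\int_{k\in e^{-i\psi}\cV,\ \|k\|\leq\eps}
 e^{-\tau^2/2+\tau p\cdot n'+y\cdot b_j-\|b_j\|^2/2}\,
 \widetilde K_{d_j}(z_j)\,\frac{\mathrm{d}k}{\sqrt{1-k\cdot k}},
\]
where $\mathrm{d}k$ is $e^{-i(D-2)\psi}$ times Lebesgue measure.  The function
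$F(\tau)=\sum_j(-1)^j\int_NJ_j(\tau,\theta)\dd\Lambda_j(\theta)$ is holomorphic
for $\tau\neq0$.  We have shown that
\begin{equation}
 |F(\tau)|\leq Ce^{-c_1\tau^2}\qquad\text{for large real }\tau,
 \label{eq:realdecay}
\end{equation}
uniformly over poles.  The constant $c_1>0$ remains valid when $\eta$ is
decreased.

\emph{Step 2: asymptotics in a sector.}
Let $0\leq\arg\tau\leq3\pi/8$ with $|\tau|$ large.  On the rotated contour,
$\arg z_j$ lies in the range of \eqref{eq:Kasym}, and
$|\arg(a\tau^2k\cdot k)|\leq3\pi/8+2\eps$.  Let $q_j$ be the projection of
$p+ie^{-i\gamma_0}b_j$ onto the complexification of $\cV$.  By \eqref{eq:frame}
and \eqref{eq:w}, the exponent in $J_j$ plus $z_j^2/2$ equals
\[
 \Phi_j-\frac a2\tau^2k\cdot k+\tau q_j\cdot k
 +\frac{(b_j\cdot\theta)^2-\|b_j\|^2}{2}+\frac{R^2}{4}
 +O\big(|\tau|^2\|k\|^4+|\tau|\|k\|^2+|\tau|^{-1}\big).
\]
Substitute $k=e^{-i\psi}\kappa/|\tau|$.  The remainder tends to zero for bounded
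$\kappa$.  For small $\eps$, the real part of the display minus $\Phi_j$ is at
most $C-c\|\kappa\|^2$ on the whole contour.  Dominated convergence and a
Gaussian integral give, uniformly in $\omega$, $\theta$, and $\arg\tau$,
\begin{equation}
 J_j=\tau^{d_j+1-D}e^{\Phi_j}\big(A_j+o(1)\big),
 \label{eq:J}
\end{equation}
where, with principal powers,
\[
 A_j=\sqrt{2\pi}\Big(\frac{2\pi}{a}\Big)^{(D-2)/2}
 \exp\Big\{iu(d_j-1)+\frac{q_j\cdot q_j}{2a}
 +\frac{(b_j\cdot\theta)^2-\|b_j\|^2}{2}+\frac{R^2}{4}\Big\}.
\]
These amplitudes have the stated properties, since $u=0$ at
$(\omega_0,\theta_0)$.

\emph{Step 3: propagation of decay.}
On $E\cap N$ we have $-\eta\leq u\leq2\eps$.  Throughout the sector, therefore,
\[
 \re\frac{\tau^2}{2}(e^{2iu}-1)=-|\tau|^2\sin(2\arg\tau+u)\sin u
 \leq\eta|\tau|^2.
\]
By \eqref{eq:J}, $|F(\tau)|\leq Ce^{2\eta|\tau|^2}$ in the sector for
$|\tau|\geq\tau_0$.  Choose $\eta$ with $2\eta\leq c_1\sin(\pi/20)$, and
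consider $F(\tau)\exp(c_1e^{-i\pi/5}\tau^2)$.  It is bounded on the real side
by \eqref{eq:realdecay}, on the side $\arg\tau=3\pi/8$ because
$\cos(11\pi/20)=-\sin(\pi/20)$, and on the arc $|\tau|=\tau_0$.  These bounds
are uniform over poles.  Its order of growth is at most $2$, below the critical
order $8/3$ of the sector.  By the Phragm\'en--Lindel\"of principle, the
boundary bound holds throughout.  On $\arg\tau=\pi/4$ this gives
$|F(\tau)|\leq C\exp(-c_1\cos(3\pi/10)|\tau|^2)$.  Together with \eqref{eq:J},
this is \eqref{eq:laplace}.
\end{proof}

\subsection{Blow-up and comparison of phases}

\begin{proof}[Proof of Proposition~\ref{prop:contact}]
Fix $\eps<1/4$ small enough that Lemma~\ref{lem:laplace} applies to both
$p=-ib_1\cos\gamma_0$ and $p=-ib_2\cos\gamma_0$.  One further smallness
condition, depending only on $\gamma_0$, appears in Step~3.  Put
\[
 \beta_j(\theta)=b_j\cdot\nabla\rho(\theta)/\sqrt2,\qquad
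 \bar\beta_j=\beta_j(\theta_0)=b_j\cdot\nu_0/\sqrt2.
\]

\emph{Step 1: selection of a point and a frequency.}
For $0<\delta<1/4$ and $\lambda\geq\delta^{-2}$, define on $E\cap N$
\begin{equation}
 \ell_j(\theta)=\frac{2\lambda\delta-\beta_j(\theta)}{2(\rho(\theta)+\delta)},
 \qquad W_j=\lambda^{d_j}\exp\big\{(\rho+\delta)\ell_j^2\big\}\geq1.
 \label{eq:weights}
\end{equation}
Push the measure $W_j\Lambda_j|_N$ forward to $\R^{D+1}$ by
$\theta\mapsto(\lambda\theta,\sqrt\delta\,\ell_j(\theta))$.  Let $Z$ be the
largest mass that either image gives to a half-open unit lattice cube.  Choose
an index attaining $Z$, and a point $\theta_*\in E\cap N$ that the
corresponding map sends into a maximizing cube.  The images meet
$O(\lambda^{D+1})$ cubes and $(\Lambda_1+\Lambda_2)(N)>0$.  Hence
$Z\geq c\lambda^{-D-1}$, with $c$ independent of $\delta$ and $\lambda$.

For fixed $\delta$ and $\lambda\to\infty$, we have
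$\lambda^{-2}\log W_j\to\delta^2/(\rho+\delta)$ uniformly on $E\cap N$.  Every
neighborhood of $\theta_0$ has positive $(\Lambda_1+\Lambda_2)$-mass, so
$\lambda^{-2}\log Z\to\delta$.  Since $\rho$ varies by $O(1/\lambda)$ on the
preimage of a cube, this forces $\rho(\theta_*)\to0$.  We can thus fix a
sequence of pairs $(\delta,\lambda)$ with
\[
 \delta\to0,\qquad\lambda\geq\delta^{-2},\qquad
 \rho_*:=\rho(\theta_*)\leq\delta^2.
\]
All limits below are along this sequence or a subsequence.  The proposition is
symmetric in the two measures, so we may assume that the maximizing index is
always $1$.  Set $\ell=\ell_1(\theta_*)$.  Then $\theta_*\to\theta_0$ and
$\ell/\lambda\to1$.

Let $\Theta_j$ be the image of $Z^{-1}W_j\Lambda_j|_N$ under
\[
 \theta\mapsto(X,Y)=\big(\lambda(\theta-\theta_*),\
 \sqrt\delta\,(\ell_j(\theta)-\ell)\big).
\]
Each unit ball has $\Theta_j$-mass at most $3^{D+1}$.  The closed ball of
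radius $\sqrt{D+1}$ about zero has $\Theta_1$-mass at least one.  Along a
subsequence, $\Theta_j$ converges vaguely to a positive measure $\bar\Theta_j$,
with $\bar\Theta_1\neq0$, and $e^{i\ell\beta_j(\theta_*)}$ converges to some
$\zeta_j$ of modulus one.

\emph{Step 2: factorization of the kernel.}
Apply Lemma~\ref{lem:laplace} with
\[
 p=-ib_1\cos\gamma_0,\qquad
 \omega=\theta_*\cos\gamma_0-\nabla\rho(\theta_*)\sin\gamma_0,\qquad
 \tau=e^{i\pi/4}(\ell+h),
\]
where $h\in\R$ is arbitrary and fixed.  Since $\omega\to\omega_0$, it is
eventually a pole.  For this pole, $u(\theta_*)=0$ and
$\nu(\theta_*)=\nabla\rho(\theta_*)$.  Hence
$\tau m_j(\theta_*)=\tau p\cdot n(\theta_*)+(i-1)(\ell+h)\beta_j(\theta_*)$.

Write $\tilde\rho=\rho-\rho_*$ and $Q_j=(\rho+\delta)(\ell-\ell_j)^2$.
Definition \eqref{eq:weights} gives two exact identities on $E\cap N$:
\begin{align}
 2\ell\tilde\rho+\beta_j-\beta_1(\theta_*)&=2(\rho+\delta)(\ell-\ell_j),
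 \label{eq:id1}\\
 \lambda^{d_j}e^{-\ell^2\rho-\ell\beta_j}
 &=e^{\delta\ell^2-2\lambda\delta\ell}\,W_je^{-Q_j}.
 \label{eq:id2}
\end{align}
By \eqref{eq:id2},
\begin{equation}
 \lambda^{d_j}e^{\Phi_j}=\Xi\,e^{i\ell\beta_j(\theta_*)}\,e^{\Psi_j}\,Z^{-1}W_j,
 \label{eq:factor}
\end{equation}
where
$\Xi=Z\exp\{\tau p\cdot n(\theta_*)+\ell^2\rho_*+\delta\ell^2-2\lambda\delta\ell\}$
and
\begin{equation}
\begin{split}
 \Psi_j={}&\frac i2(\ell+h)^2(e^{2iu}-1)+\ell^2\tilde\rho-Q_j\\
 &+\tau\big[m_j-m_j(\theta_*)\big]+\ell\big[\beta_j-\beta_j(\theta_*)\big]
 +(i-1)h\beta_j(\theta_*).
\end{split}
\label{eq:Psi}
\end{equation}
The factor $\Xi$ does not depend on $j$ or $\theta$, and
$|\Xi|\geq e^{-o(\lambda^2)}$.

\emph{Step 3: a Gaussian bound.}
Let $\Pi$ be the orthogonal projection onto
$\{\theta_*,\nabla\rho(\theta_*)\}^\perp$.  The functions $u$ and $\tilde\rho$
vanish at $\theta_*$ and have the same gradient there.  Both are distance
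functions up to a constant, so their Hessians at $\theta_*$ are
$\cot(\gamma_0)\Pi$ and $\cot(2\gamma_0+\rho_*)\Pi$.  Taylor's theorem gives
\begin{equation}
\begin{aligned}
 u&=\tilde\rho+c_*\|\Pi(\theta-\theta_*)\|^2+O(\|\theta-\theta_*\|^3),\\
 \|\theta-\theta_*\|^2&=\tilde\rho^2+\|\Pi(\theta-\theta_*)\|^2
 +O(\|\theta-\theta_*\|^3),
\end{aligned}
\label{eq:taylor}
\end{equation}
where $c_*\to c_0=(\cot\gamma_0-\cot2\gamma_0)/2>0$ and the implied constants
depend only on $\gamma_0$.  Also $\frac i2(e^{2iu}-1)=-u-iu^2+O(|u|^3)$.  The
first two terms of \eqref{eq:Psi} therefore sum to
\begin{equation}
 -c_*\frac{\ell^2}{\lambda^2}\|\Pi X\|^2-(2\ell h+h^2)u-i(\ell+h)^2u^2
 +O\big(\|\theta-\theta_*\|\,\|X\|^2\big).
 \label{eq:firsttwo}
\end{equation}
Next, $Q_j\geq Y^2$.  By \eqref{eq:id1} and $\rho+\delta\leq1/2$, we also have
$Q_j\geq\frac12(2\ell\tilde\rho+O(1))^2\geq\ell^2\tilde\rho^2-C$.  The term
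$(2\ell h+h^2)u$ and the second line of \eqref{eq:Psi} are $O(1+\|X\|)$.  Since
$\|\theta-\theta_*\|\leq2\eps$, the cubic errors are absorbed when $\eps$ is
small in terms of $\gamma_0$.  The second line of \eqref{eq:taylor} now yields
\begin{equation}
 \re\Psi_j\leq C-c\big(\|X\|^2+Y^2\big)\qquad\text{on }E\cap N.
 \label{eq:dominate}
\end{equation}

\emph{Step 4: the limit.}
Consider points $\theta\in E\cap N$ for which $(X,Y)$ lies in a fixed bounded
set.  For them $\rho=O(\delta^2)$, so $Q_j=Y^2+o(1)$.  The right side of
\eqref{eq:id1} is $O(\sqrt\delta)$.  Hence both $\ell\tilde\rho$ and $\ell u$
converge uniformly to $\bar u_j=(\bar\beta_1-\bar\beta_j)/2$.  In particular,
\begin{equation}
 X\cdot\theta_0=0,\qquad X\cdot\nu_0=\bar u_j
 \qquad\text{on }\supp\bar\Theta_j.
 \label{eq:support}
\end{equation}
The terms of $\Psi_j$ that depend on $h$ contribute
$-2h\bar u_j+(i-1)h\bar\beta_j=h(i\bar\beta_j-\bar\beta_1)$ in the limit.  By
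\eqref{eq:Psi} and \eqref{eq:firsttwo}, uniformly over these points,
\[
 \Psi_j=\bar\Psi_j(X,Y)+h(i\bar\beta_j-\bar\beta_1)+o(1),
\]
where
\[
 \bar\Psi_j(X,Y)=-c_0\|\Pi X\|^2-Y^2-i\bar u_j^2
 +\big(e^{i\pi/4}\nabla m_j+\nabla\beta_j\big)\cdot X.
\]
In this last formula, $\Pi$ and the gradients are taken at $\theta_0$ with pole
$\omega_0$.

Put $I_j=\int e^{\bar\Psi_j}\dd\bar\Theta_j$, which does not depend on $h$.
Divide \eqref{eq:laplace} by $\Xi$ and use \eqref{eq:factor}.  The right side
tends to zero.  On the left, \eqref{eq:dominate} and the mass bound on unit
balls make the tails uniformly small, so vague convergence applies.  Since
$(\tau/\lambda)^{d_j}\to e^{i\pi d_j/4}$, we obtain
\begin{equation}
 \boxed{e^{i\pi d_1/4}\zeta_1A_1(\omega_0,\theta_0)\,I_1\,e^{ih\bar\beta_1}
 =e^{i\pi d_2/4}\zeta_2A_2(\omega_0,\theta_0)\,I_2\,e^{ih\bar\beta_2}
 \qquad\text{for all }h\in\R.}
 \label{eq:phases}
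\end{equation}

\emph{Step 5: positivity.}
By the choice of $p$, the function $m_1$ equals the constant
$-i(b_1\cdot\omega)\sin\gamma_0$ on $\{u=0\}$.  Since $\bar u_1=0$,
\eqref{eq:support} gives $\nabla m_1\cdot X=0$ on $\supp\bar\Theta_1$.  Thus
$\bar\Psi_1$ is real there, and $I_1>0$.

The left side of \eqref{eq:phases} is therefore nonzero.  It follows that
$I_2\neq0$ and, by varying $h$, that $\bar\beta_1=\bar\beta_2$.  The latter is
$(b_1-b_2)\cdot\nu_0=0$.  Both limit measures are nonzero, so each $E_j$
contains points within $O(1/\lambda)$ of $\theta_*$.  Hence
$\theta_0\in E_1\cap E_2$.

If $b_1=b_2$, then $\zeta_1=\zeta_2$, the two amplitudes agree, and $I_2>0$ by
the argument used for $I_1$.  Then $e^{i\pi(d_1-d_2)/4}=I_2/I_1$ is positive,
so $d_1-d_2\in8\mathbb Z$.
\end{proof}

\section{Proof of vanishing in a gap}
\label{app:gap}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
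\emph{Step 1: Gaussian decay.}
The polynomial $R^2-y\cdot y$ has nonzero gradient on $\cQ$.  By
\eqref{eq:quadric}, the quotient $M(y)=(L_1-L_2)(y)/(R^2-y\cdot y)$ is entire.
As a function of $y_1$, the denominator is a quadratic with leading coefficient
$-1$.  One of the circles of radius $1$, $3$, or $5$ about $y_1$ stays at
distance at least one from both roots.  The maximum principle in that disk and
\eqref{eq:growth} give $|M(y)|\leq Ce^{\|\re y\|^2}$.

The Fourier transform of $H$ is $M(-i\xi)$.  Let $\chi\geq0$ be smooth, radial,
nonzero, and supported in the unit ball.  In the inversion formula
\[
 (H*\chi)(x)=(2\pi)^{-D}\int_{\R^D}e^{ix\cdot\xi}M(-i\xi)\widehat\chi(\xi)\dd\xi,
\]
shift the contour to $\R^D+ix/2$.  The Paley--Wiener bound
$|\widehat\chi(\xi)|\leq C(1+\|\xi\|)^{-D-1}e^{\|\operatorname{Im}\xi\|}$
justifies the shift and gives $|(H*\chi)(x)|\leq Ce^{-\|x\|^2/4+\|x\|/2}$.

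Let $\cC$ be the closed cone over $E_1\cup E_2$, and put
$\kappa=\dist(\omega,\cC)/20>0$.  For large $t$, the unit ball about
$x=b_1+t\omega$ misses both supports, so $\Delta H=R^2H$ on it.  The spherical
means of $H$ about $x$ then equal $H(x)$ times the regular radial solution with
value one at the center, which is positive.  So $(H*\chi)(x)$ is a fixed
positive multiple of $H(x)$, and
\begin{equation}
 |H(b_1+t\omega)|\leq Ce^{-t^2/5}\qquad\text{for large }t.
 \label{eq:decay}
\end{equation}

\emph{Step 2: extension to a wide sector.}
We have $G(x)=\mathcal G(x\cdot x)$ with
$\mathcal G(\zeta)=c\,\zeta^{(2-D)/4}\mathsf K_{D/2-1}(R\sqrt\zeta)$, where
$\mathsf K$ is the modified Bessel function of the second kind.  The function
$\mathcal G$ is holomorphic off $(-\infty,0]$ and bounded on
$\Omega=\{|\zeta|\geq1,\ |\arg\zeta|\leq3\pi/4\}$.  For large real $t$,
\begin{equation}
 H_j(b_1+t\omega)=\int\!\!\int_0^\infty\mathcal G(z\cdot z)\,
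 e^{-\|b_j\|^2/2-rb_j\cdot\theta-r^2/2}\,r^{d_j-1}\dd r\dd\Lambda_j(\theta),
 \quad z=t\omega+b_1-b_j-r\theta.
 \label{eq:Hray}
\end{equation}
Now let $t$ and $r$ be complex, with $\arg r=\alpha$,
$|\alpha|\leq\pi/4-\kappa/2$, and $|\arg t-\alpha|<\kappa$.  For
$\theta\in E_j$, the real vector $z_0=|t|\omega-|r|\theta$ has length at least
$20\kappa|t|$.  If $|t|>T$ with $T$ large, then
\[
 \|e^{-i\alpha}z-z_0\|\leq\kappa|t|+\|b_1-b_j\|\leq\|z_0\|/10.
\]
So $z\cdot z=e^{2i\alpha}\|z_0\|^2(1+w)$ with $|w|\leq0.21$, and
$z\cdot z\in\Omega$.

Taking the radial integral in \eqref{eq:Hray} along $\arg r=\alpha$ thus
defines a holomorphic function on $\{|t|>T,\ |\arg t-\alpha|<\kappa\}$.  These
functions are bounded uniformly in $\alpha$, because
$\re r^2\geq|r|^2\sin\kappa$.  For fixed $t$ the admissible angles $\alpha$
form an interval, so Cauchy's theorem shows that the functions agree on
overlaps.  Hence $t\mapsto H(b_1+t\omega)$ extends to a bounded holomorphic
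function on $\{|t|>T,\ |\arg t|<\pi/4+\kappa/2\}$.

\emph{Step 3: vanishing.}
Put $s=1/2+\kappa/(2\pi)$ and $f(\zeta)=H(b_1+(2T+\zeta^s)\omega)$, using this
extension.  The function $f$ is bounded and continuous on $\re\zeta\geq0$ and
holomorphic inside.  Since $2s>1$, \eqref{eq:decay} shows that
$e^{m\zeta}f(\zeta)$ is bounded on the positive axis for every $m>0$.  The
Phragm\'en--Lindel\"of principle in the two quadrants makes it bounded on the
half-plane.  It is then bounded by its supremum on the imaginary axis, which
does not depend on $m$.  Letting $m\to\infty$ gives $f=0$.
\end{proof}

\section{Finite-ray stability and shell collisions}
\label{app:rest}

\begin{proof}[Proof of Proposition~\ref{prop:holder}]
We use the \L ojasiewicz inequality in the following form
\cite[Theorem~6.4]{bm}.  If $F_1,F_2$ are real analytic on an analytic manifold
and $F_2$ vanishes wherever $F_1$ does, then on each compact set
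$|F_2|\leq C|F_1|^\alpha$ for some $C,\alpha>0$.

Write $\Lambda=\sum_{l=1}^Ka_l^2\delta_{\theta_l}$ with $a\in\Sph^{K-1}$.  The
parameters $(\sigma,b,d,\theta_1,\ldots,\theta_K,a)$ form an analytic manifold.
Those describing uniform lines form a closed subset; let $\mathcal P$ be its
complement.  The preimage of $\mathcal K$ is a compact subset of $\mathcal P$.

On $\mathcal P\times\mathcal P$, let $F_1=\|g-g'\|_{L^2(\cU)}^2$.  Let $F_2$ be
the sum of the squares of all the differences on the left of \eqref{eq:holder}.
Both functions are analytic, because $K_d(z)$ is holomorphic in $(d,z)$ for
$\re d>0$, the smoothed density is positive, and the shell is compact.

Suppose a finite-ray cone is invariant under all translations along a nonzero
vector.  Its support is then a union of parallel lines, hence one line, and its
density along that line is constant.  It is thus a uniform line.  By
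Theorem~\ref{thm:main}(a), $F_1=0$ implies $F_2=0$ on
$\mathcal P\times\mathcal P$.  The \L ojasiewicz inequality gives
\eqref{eq:holder}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:collisions}]
(i) The power series of the kernel is
$K_d(z)=\sum_{k\geq0}2^{(k+d)/2-1}\Gamma(\frac{k+d}2)z^k/k!$.  Comparing
coefficients through the beta integral gives
\[
 K_d(z)=\int_0^1K_{d'}(tz)\,w(t)\dd t,\qquad
 w(t)=c\,t^{d-1}(1-t^2)^{(d'-d)/2-1},
\]
for a constant $c>0$.  Let $(\xi_s)$ be the diffusion with generator
$\Delta-x\cdot\nabla$, and let $T$ be its exit time from the ball of radius
$R$.  For $\|x\|<R$, put $P(x,A)=\mathbb E_x[e^{-d'T};\ \xi_T/R\in A]$.  This
is a nonzero positive measure on $\Sph^{D-1}$ of mass at most one.

For each unit vector $\omega$, \eqref{eq:ode} shows that
$V(x)=K_{d'}(x\cdot\omega)$ solves $\Delta V-x\cdot\nabla V=d'V$.  Dynkin's
formula gives
\[
 K_{d'}(x\cdot\omega)=\int K_{d'}(R\theta'\cdot\omega)\,P(x,\mathrm{d}\theta').
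\]
Define the finite positive measure
$\Lambda'=\int\int_0^1P(tR\theta,\cdot)\,w(t)\dd t\dd\Lambda(\theta)$.  The two
displays show that
\[
 \int K_d(R\omega\cdot\theta)\dd\Lambda(\theta)
 =\int K_{d'}(R\omega\cdot\theta')\dd\Lambda'(\theta')
 \qquad\text{for every unit vector }\omega.
\]
By \eqref{eq:rays}, the smoothed densities agree on $S$, and so do their
tangential scores.

(ii) Smoothing $\|x-b\|^2$ gives $\|x-b\|^2+D$, which equals
$R^2+D+\|b\|^2-2x\cdot b$ on $S$.  Write $b'=\kappa b$ with
$\kappa=(R^2+D)/\|b\|^2$.  The corresponding expression for $b'$ is
\[
 R^2+D+\kappa^2\|b\|^2-2\kappa\,x\cdot b
 =\kappa\big(\|b\|^2+R^2+D-2x\cdot b\big).
\]
The smoothed densities are proportional on $S$.  The original densities vanish
at different points, so the cones are not proportional.

(iii) The smoothed density is radial, hence constant on $S$.
\end{proof}

\end{document}
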